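# Traps in the search for informative dimensions: How deep and how many

Claude

*Autonomous unpublished manuscript*

> The features that drive a neuron can be sought by maximizing the information that a spike carries about a projection of the stimulus. We ask how rugged this objective can be, given unlimited data and resolution. Let $K$ bound the ratio of the mean square firing rate to the squared mean rate. For every stimulus ensemble with a density in two or more dimensions, and every $0<t<\frac12\ln K$, we construct a neuron with two relevant dimensions that has at least $\max\{2,Ke^{-2t}/16\}$ local maxima separated by valleys $t$ nats deep. For Gaussian stimuli this is essentially the worst case. A valley is never deeper than half the information per spike, and for $t$ above a threshold of order $\ln\ln K$ the count is optimal up to a power of $\ln K$, independently of dimension. When $t$ is a fixed fraction of $\ln K$, the same exponent holds for each bounded signal with added Gaussian noise. No bound holds uniformly over ensembles: under white but non-Gaussian stimuli, a simple cell can have arbitrarily many false maxima, each nearly as deep as the total information.

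## 1 Introduction

Sensory neurons are often described as responding to a few directions in a large stimulus space. For a stimulus $s\in\mathbb R^D$ drawn from an ensemble $P$, one writes
$$P(\text{spike}\mid s)=P(\text{spike})\,f(s),$$
where $f$ depends only on the projection of $s$ onto a relevant subspace. Sharpee, Rust and Bialek [1] proposed to find this subspace by maximizing the information $I(v)$ that a spike provides about $v\cdot s$, adding directions as needed. Their method does not require Gaussian stimuli, but it does require a nonconvex optimization, for which they combined gradient ascent with simulated annealing.

Later work examined whether the maxima lie in the relevant subspace [2,3] and identified the objective with a likelihood [4]. In blind source separation, multimodal distributions are known to produce spurious minima of the entropy of a projection [5]. For annealing, however, the depth of the competing optima is what matters. On a finite state space it determines the admissible cooling rate [6]. We know of no earlier sharp bounds on the depth or the number of the maxima of $I(v)$.

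In this paper we relate both to one measurable quantity, $\langle f^2\rangle$. Let $N_P(K,t)$ be the largest number of maxima separated by valleys of depth $t$, over all neurons with $\langle f^2\rangle\le K$. For each Gaussian ensemble, and for each bounded signal with added Gaussian noise, we show that
$$N_P(K,\,c\ln K)=K^{1-2c+o(1)}\qquad (D\ge2,\quad 0<c<\tfrac12,\quad K\to\infty). \tag{1}$$
The lower bound holds for every ensemble with a density, so no such choice of stimuli improves the exponent. In the Gaussian case the upper bound is uniform in $D$ and in the number of relevant dimensions. No smoothness of $f$ is assumed.

The exponent has a counterpart in geometry. Ren and Wang [7] proved that, for a planar Borel set $A$ and $0\le u\le\min\{\dim A,1\}$, the directions in which $A$ projects to dimension less than $u$ have dimension at most $\max\{2u-\dim A,0\}$. The substitution $K=\delta^{\dim A-2}$, $e^t=\delta^{u-1}$ turns $Ke^{-2t}$ into $\delta^{-(2u-\dim A)}$. Their discretized estimates, like those for well spaced tubes [8], concern a fixed dimension and lose a factor $\delta^{-\epsilon}$, where $\delta$ is the finest scale. A neuron with given $K$ can have arbitrarily fine structure, so we need a different argument.

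Our proof transfers to frequency space Solymosi's observation that sums of points on consecutive rays fall in disjoint sectors [9]. Removing low frequencies is in the spirit of [8]. Applying nonlinear operations that preserve a one-sided spectrum is a classical device, used for example in [10].

## 2 Information as a landscape

Throughout, $D\ge2$, the ensemble $P$ has a density, and information is measured in nats. A neuron is a measurable $f\ge0$ with $\langle f\rangle_P=1$ and $\langle f^2\rangle_P\le K$. The spike-triggered ensemble is $Q=fP$. For a density $g$ and a unit vector $v$, let $g_v$ be its marginal along $v$. Then
$$I(v)=\int Q_v\ln\frac{Q_v}{P_v}\,dx\ \le\ I_{\rm spike}=\langle f\ln f\rangle_P\ \le\ \ln K,$$
by data processing and Jensen's inequality. The information $I(V)$ in a subspace $V$ is defined in the same way. A neuron is *noiseless* if $f$ takes only one nonzero value, and then $I_{\rm spike}=\ln\langle f^2\rangle_P$.

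A direction is a unit vector up to sign. We call directions $v_1,\dots,v_N$ **$t$-separated**, for $t>0$, if every continuous path from $v_i$ to $v_j$, $i\ne j$, contains a direction $w$ with
$$I(w)\le\min\{I(v_i),I(v_j)\}-t .$$
The number $N_P(K,t)$ is the supremum of such $N$. It is unchanged by invertible affine maps of the stimulus, so we may whiten any Gaussian ensemble.

This definition counts deep local maxima. The function $I$ is continuous, because marginals vary continuously in $L^1$ and the likelihood ratios have second moments at most $K$. The components of $\{I>I(v_i)-t\}$ containing the respective $v_i$ are disjoint. Each contains a local maximum from which no higher value can be reached without first losing $t$.

Our examples use two elementary facts. If $f$ is bounded, then $x\ln x\le x|x-1|$ gives
$$I(v)\le\|f\|_\infty\,\|Q_v-P_v\|_1 . \tag{2}$$
Also, a fine periodic pattern is invisible from most directions.

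**Lemma 1.** *Let $g\in L^1(\mathbb R^D)$. Let $\Phi$ be bounded and measurable on $\mathbb R^2/\mathbb Z^2$ with mean $\bar\Phi$, and put $\Phi_\omega(s)=\Phi(\omega s_1,\omega s_2)$. Then $\int g\Phi_\omega\to\bar\Phi\int g$ as $\omega\to\infty$. For each $\epsilon>0$ there is a finite set of directions such that, on any compact set of directions avoiding it,*
$$\limsup_{\omega\to\infty}\ \sup_v\ \big\|[g(\Phi_\omega-\bar\Phi)]_v\big\|_1\le\epsilon .$$

*Proof.* The first claim holds for indicators of boxes, hence for all $g$ by approximation.

For the second, approximate $g$ in $L^1$ by a smooth compactly supported function. Approximate $\Phi-\bar\Phi$ in $L^1$ of the torus by a trigonometric polynomial of mean zero. The resulting errors are small uniformly in $v$, by the first claim and because taking marginals contracts $L^1$.

There remain finitely many terms $g(s)e^{i\omega\kappa\cdot s}$ with $\kappa\neq0$. Let $\kappa_\perp$ be the component of $\kappa$ orthogonal to $v$. Integration by parts along $\kappa_\perp$ bounds the $L^1$ norm of the marginal by $\|\nabla g\|_1/(\omega|\kappa_\perp|)$. It therefore suffices to exclude the directions of the $\kappa$. ∎

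## 3 Results

We first build a neuron with many deep maxima. We then show that neither the depth nor the number can be substantially increased under Gaussian stimuli. Finally we show that such upper bounds need an assumption on the ensemble.

### 3.1 A model grid cell

Our first model neuron fires on a fine lattice of small squares. It is modeled on the standard extremal lattice of incidence geometry (see [7]). As in [5], maxima occur where many modes project onto one another.

**Theorem 1.** *For every ensemble with a density and every $0<t<\frac12\ln K$, there is a noiseless neuron, depending on two coordinates and with $\langle f^2\rangle_P\le K$, that has at least $\max\{2,Ke^{-2t}/16\}$ $t$-separated directions.*

*Proof.* Let $M$ be the largest integer strictly below $\sqrt K e^{-t}$. Then $M\ge1$ and $M\ge\frac12\sqrt Ke^{-t}$. Choose a real $m$ with $Me^t<m<\sqrt K$, and $\epsilon>0$ with $\ln(m/M)>t+2\epsilon$.

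The neuron spikes exactly when $\omega s_1$ and $\omega s_2$ both lie in $[0,1/m)$ modulo 1. By Lemma 1 its spike probability tends to $m^{-2}$, so $\|f\|_\infty=\langle f^2\rangle_P\le K$ for large $\omega$.

Consider the directions of $(a,b,0,\dots,0)$, where $a,b\ge0$ are coprime integers with $a+b\le M$. There are $1+\sum_{j\le M}\varphi(j)$ of them, where $\varphi$ is Euler's function. The coprime pairs in $\{1,\dots,M\}^2$ number
$$2\sum_{j\le M}\varphi(j)-1\ \ge\ M^2\Big(1-\sum_{p\text{ prime}}p^{-2}\Big)\ \ge\ M^2/2 .$$
So we have at least $\max\{2,M^2/4\}$ directions.

Every spike has $\omega(as_1+bs_2)\in[0,M/m)$ modulo 1, and the prior probability of this event tends to $M/m$. By data processing, each of our directions has $I>t+\epsilon$ for large $\omega$.

Now apply Lemma 1 with $g=P$ and a sufficiently small tolerance. Surround our directions by disjoint closed caps whose boundaries avoid the finite exceptional set. By (2), $I\le\epsilon$ on these boundaries for large $\omega$. Every path between two of our directions crosses a boundary. ∎

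### 3.2 Depth of the valleys

The grid cell has valleys whose depth approaches $I_{\rm spike}/2$. For Gaussian stimuli an exact inequality shows that this is the limit, even when several directions are optimized jointly.

Two $k$-dimensional subspaces $V,V'$ have orthonormal bases of principal vectors $v_j,v_j'$. The angle between $v_j$ and $v'_j$ is at most $\pi/2$, and the spans of different pairs are orthogonal. We say that $W$ lies *between* $V$ and $V'$ if it is spanned by vectors $w_j$ on the short arcs from $v_j$ to $v'_j$. Such subspaces provide a path from $V$ to $V'$.

**Theorem 2.** *For white Gaussian stimuli, every neuron, and every $W$ between $V$ and $V'$,*
$$I(V)+I(V')\le I_{\rm spike}+I(W). \tag{3}$$
*Consequently, for any Gaussian ensemble, two $t$-separated directions (or subspaces of equal dimension) satisfy*
$$t\le I_{\rm spike}-\max\{I(V),I(V')\}\qquad\text{and}\qquad t\le I_{\rm spike}/2 .$$

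*Proof.* We build from $W$ a variable that makes the two projections conditionally independent, as in Wyner's common information [11].

Let $\alpha_j,\beta_j$ be the angles from $w_j$ to $v_j$ and $v'_j$. Choose $\lambda_j\in[0,1]$ with
$$\lambda_j^2\cos\alpha_j\cos\beta_j=\cos(\alpha_j+\beta_j).$$
This is possible because $0\le\cos(\alpha_j+\beta_j)\le\cos\alpha_j\cos\beta_j$. Put
$$X_j=v_j\cdot s,\qquad X_j'=v_j'\cdot s,\qquad U_j=\lambda_j\,w_j\cdot s+\sqrt{1-\lambda_j^2}\,Z_j ,$$
where the $Z_j$ are independent standard normal variables, independent of $s$ under both $P$ and $Q$. Under $P$ all these variables are jointly Gaussian, and the conditional covariance of $X$ and $X'$ given $U$ vanishes. So $X$ and $X'$ are independent given $U$.

Write $\mathcal I(\cdot)$ for the relative entropy between the laws of a variable under $Q$ and $P$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Applying this conditionally on $U$ and using the chain rule gives
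$$\mathcal I(X,U)+\mathcal I(X',U)\le\mathcal I(X,X',U)+\mathcal I(U).$$
By data processing, the left side is at least $I(V)+I(V')$ and the right side is at most $I_{\rm spike}+I(W)$.

The first bound on $t$ follows by taking $W$ in the valley. Adding it to the trivial bound $t\le\min\{I(V),I(V')\}$ gives the second. ∎

Equation (3) also gives a test of global optimality under white Gaussian stimuli. If $I<2I(v)-I_{\rm spike}$ on the boundary of a cap around $v$, then every direction outside the cap is less informative than $v$.

### 3.3 Number of deep maxima

Our main result is that the grid cell also has essentially the largest possible number of deep maxima.

**Theorem 3.**

*(a) There is an absolute constant $L_0$ such that, with $L=L_0+\ln K$, every Gaussian ensemble in every dimension satisfies*
$$N_P(K,t)\le\max\{1,\ L^{40}Ke^{-2t}\}\qquad\text{for }t\ge10\ln L .$$

*(b) Let $P$ be the law of $s^0+Z$, where $s^0$ is any bounded random vector and $Z$ is an independent nondegenerate Gaussian. There is a constant $C_P$ such that, with $L=C_P(1+\ln K)$,*
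$$N_P(K,t)\le(3L)^D+L^{40}Ke^{-2t}\qquad\text{for }t\ge10\ln L .$$

Together with Theorem 1, this proves (1).

The idea is as follows. Each deep maximum forces a component of $f$ with squared norm about $e^t$, which by itself gives only $N\lesssim Ke^{-t}$. Two neighboring maxima force a component with squared norm about $e^{2t}$, whose frequencies lie in the sector between them. These components are nearly orthogonal.

We prove (a) and (b) together, taking the Gaussian to be standard. Below, $C$ denotes absolute constants, and $L$ exceeds a sufficiently large absolute constant. Fix $N\ge2$ $t$-separated directions.

**Preliminary estimates.** Write $I(v)=q(v)-h(v)$, where $q(v)=-\langle\ln P_v(v\cdot s)\rangle_Q$ and $h(v)$ is the differential entropy of $Q_v$. For all unit vectors $v,w$,
$$\langle(v\cdot s)^2\rangle_Q\le4L,\qquad |q(v)-q(w)|\le4L|v-w|,\qquad h(v)\le\ln L,\qquad \int Q_v^2\le K. \tag{4}$$

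For the first two bounds we use $\langle\psi\rangle_Q\le I_{\rm spike}+\ln\langle e^\psi\rangle_P$. In (a), take $\psi=(v\cdot s)^2/4$ and note that $q(v)=\frac12\langle(v\cdot s)^2\rangle_Q+\text{const}$. In (b), take $\psi=|s|^2/8$. If $|s^0|\le b$, the formula
$$P_v(v\cdot s)=(2\pi)^{-1/2}\big\langle e^{-(v\cdot(s-s^0))^2/2}\big\rangle_{s^0}$$
gives $|q(v)-q(w)|\le|v-w|\langle(|s|+b)^2\rangle_Q$, and we choose $C_P$ large. The third bound follows from the first, since Gaussians maximize entropy. The fourth follows from $P_v\le1$ and $\int Q_v^2/P_v\le K$.

**A deep maximum has fine structure.** Let $S=\{\pm v_1,\dots,\pm v_N\}$. For $v\in S$, let $r_v\le\sqrt2$ be the distance to the nearest other point of $S$. Divide the line into cells $[j\delta_v,(j+1)\delta_v)$ of length $\delta_v=r_v/L$. Let $\bar Q_v$ be the cellwise average of $Q_v$, and let $H_v\ge0$ be the entropy of the cell index under $Q_v$. Define
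$$a_v(s)=\ln\frac{Q_v(v\cdot s)}{\bar Q_v(v\cdot s)},\qquad\text{so that}\qquad\langle a_v\rangle_Q=H_v+\ln\delta_v-h(v).$$
We claim that
$$\langle a_v\rangle_Q\ge t-3\ln L \tag{5}$$
after discarding at most one direction in (a), or at most $(2L+1)^D$ directions in (b).

Suppose first that $r_v<1/L$. The short arc to the nearest neighbor contains a $w$ with $I(w)\le I(v)-t$ and $|w-v|\le r_v$. By (4), $h(w)-h(v)\ge t-4$. The root mean square distance from $w\cdot s$ to the left end of the cell containing $v\cdot s$ is at most $\delta_v+2r_v\sqrt L$. Conditioning on the cell and using the Gaussian entropy bound gives
$$h(w)\le H_v+\ln(r_vL)=H_v+\ln\delta_v+2\ln L .$$
This proves (5) in this case.

By a volume comparison, at most $(2L+1)^D$ points have $r_v\ge1/L$. In (b) we discard them.

In (a), $q$ is a quadratic form plus a constant. Rotating two directions toward a top eigenvector joins them by a path on which $q$ never falls below its smaller endpoint value. On this path $I\ge q-\ln L$. If both endpoints had $-h<t-\ln L$, they could not be $t$-separated. Hence all but one direction have $-h(v)\ge t-\ln L$. When $r_v\ge1/L$ we have $\delta_v\ge L^{-2}$, and (5) follows.

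We next truncate $a_v$. The Hölder and Cauchy–Schwarz inequalities, with (4), give
$$\langle e^{a_v/3}\rangle_Q^3\le\Big(\int Q_v^2\Big)\Big(\int\bar Q_v^{1/2}\Big)^2\le\pi K\int(1+x^2)\bar Q_v\le CKL .$$
Since $K\le e^L$, it follows that $\langle(a_v-3L)_+\rangle_Q\le3e^{-L}(CKL)^{1/3}\le1$. Let $\ell_v$ be the integer part of $\min\{\max\{a_v,0\},3L\}$. Every retained $v$ satisfies
$$\langle\ell_v\rangle_Q\ge t-3\ln L-2. \tag{6}$$
For $j>0$, the event $\ell_v\ge j$ forces $v\cdot s$ into the set
$$B_{v,j}=\{x:\ Q_v(x)\ge e^j\bar Q_v(x)>0\}.$$
By Markov's inequality, this set fills at most a fraction $e^{-j}$ of every cell.

**Detecting fine structure with positive frequencies.** We say that a function has *spectrum in $A$* if it is a uniform limit of functions $\int e^{i\xi\cdot s}d\mu(\xi)$, where the $\mu$ are finite complex measures carried by $A$. Spectra add when functions are multiplied.

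**Lemma 2.** *Let a compact set $B\subset\mathbb R$ fill at most a fraction $\eta>0$ of each cell of length $\delta$, and let $C\eta\le\epsilon\le1$. There is a function $G$ with spectrum in $[1/\delta,\infty)$ such that $|G|\le1$ everywhere, $|1-G|\le2\epsilon$ on $B$, and*
$$\langle|G(Y)|^2\rangle\le C\eta/\epsilon^2$$
*for every Gaussian variable $Y$ of standard deviation at least $\delta$.*

*Proof.* Rescale to $\delta=1$. Take a smooth compactly supported $u$ with $0\le u\le1$, equal to 1 on $B$, and with integral at most $2\eta$ on each cell. Fix a smooth even cutoff $0\le\chi\le1$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Define $F$ by
$$\hat F(\xi)=2\,\mathbf 1_{\xi>0}\,(1-\chi(\xi))\,\hat u(\xi).$$
Then $F$ is a Schwartz function and $\operatorname{Re}F=u-\check\chi*u$. Since $\check\chi$ decays rapidly, $|\check\chi*u|\le C\eta\le\epsilon$.

We also have $\int_J|F|^2\le C\eta$ on each cell $J$. For the part of $u$ on $J$ and its two neighbors, this is Plancherel's theorem. The multiplier has an integrable second derivative, so its kernel is $O(x^{-2})$ away from zero. The rest of $u$ therefore contributes at most $C\eta$ pointwise on $J$.

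Set $G=F/(F+2\epsilon)$. From $\operatorname{Re}F\ge u-\epsilon$ we obtain $|G|\le\min\{1,|F|/\epsilon\}$, and $|1-G|\le2\epsilon$ on $B$. The Gaussian bound follows by summing over cells, because the cellwise suprema of the density of $Y$ sum to at most $C$.

Finally, $F+2\epsilon$ is bounded and has real part at least $\epsilon$. For small $c>0$ the series
$$G=cF\sum_{j\ge0}\big(1-c(F+2\epsilon)\big)^j$$
therefore converges uniformly. Each term has spectrum in $[1,\infty)$. ∎

**Lemma 3.** *Let $P$ be a mixture of Gaussians with identity covariance. If $\Psi$ has spectrum in $\{\xi:u\cdot\xi\ge d\}$, where $|u|=1$ and $d>0$, then $|\langle\Psi\rangle_P|\le e^{-d^2/2}\|\Psi\|_\infty$.*

*Proof.* By translation and approximation, it suffices to treat the standard Gaussian and the transform of a finite measure. Fix the coordinates orthogonal to $u$ and call the remaining one $z$. The function $e^{-idz}\Psi$ is bounded and analytic in the upper half plane, so by the Phragmén–Lindelöf principle it is bounded there by $\|\Psi\|_\infty$. Shift the Gaussian integral to $\operatorname{Im}z=d$. There $|\Psi|\le e^{-d^2}\|\Psi\|_\infty$, while the modulus of the Gaussian weight grows by $e^{d^2/2}$. ∎

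**Sectors between nearest neighbors.** In high dimensions directions have no natural order. Nearest neighbors take the place of consecutive rays. The next lemma quantifies the classical fact that nearest neighbors on a sphere span edges of the convex hull.

**Lemma 4.** *Let $S'=-S'$ be a finite set of unit vectors containing at least two directions. For each $v\in S'$ choose a nearest other point $v^*\in S'$, and put*
$$R_v=|v-v^*|,\qquad A_v=\{av+bv^*:\ a\ge L/R_v,\ b\ge0\}.$$
*If $\{v,v^*\}\ne\{w,w^*\}$, there is a unit vector $u$ with $u\cdot(\xi-\xi')\ge L/12$ for all $\xi\in A_v$ and $\xi'\in A_w$.*

*Proof.* By symmetry of $S'$, the angle $\theta$ between $v$ and $v^*$ is at most $\pi/2$. Put $z_v=(v+v^*)/(1+v\cdot v^*)$, so that $|z_v-v|=\tan(\theta/2)\le R_v$. For $x\in S'$,
$$g_v(x):=1-z_v\cdot x=\frac{|x-v|^2+|x-v^*|^2-R_v^2}{2(1+v\cdot v^*)}\ \ge0,$$
with equality at $v$ and $v^*$.

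Let $\Delta=|v-w|$, which is at least $\max\{R_v,R_w\}$. We claim that one of $g_w(v)$, $g_v(w)$ is at least $\Delta^2/4$. We may assume $R_v\ge R_w$. If $v\ne w^*$, then $|v-w^*|\ge R_v\ge R_w$, so $g_w(v)\ge\Delta^2/4$. If $v=w^*$, then $R_v=R_w$ and $w\ne v^*$, and the same argument applies with $v$ and $w$ exchanged.

For $\xi=av+bv^*\in A_v$ and $\xi'=a'w+b'w^*\in A_w$ we have $a,a'\ge L/\Delta$. Hence
$$(z_v-z_w)\cdot(\xi-\xi')=a\,g_w(v)+b\,g_w(v^*)+a'g_v(w)+b'g_v(w^*)\ge L\Delta/4 .$$
Since $|z_v-z_w|\le R_v+\Delta+R_w\le3\Delta$, we can take $u$ along $z_v-z_w$. ∎

**Counting.** Put $\sigma=2t-7\ln L$ and $\epsilon=L^{-5}$. Call a retained point $v$ *heavy* if $Q(\ell_v\ge\sigma-6\ln L)\ge L^{-4}$, and *light* otherwise. Both classes are symmetric under $v\mapsto-v$. We construct one family of test functions for each class.

For heavy $v$, take $j=\sigma-6\ln L$, which exceeds $6\ln L$. Apply Lemma 2 with $\eta=e^{-j}$ to a compact subset of $B_{v,j}$ having $Q_v$-probability at least $L^{-4}/2$. Put $\Gamma(s)=G(v\cdot s)$. Its spectrum lies in the ray $\{av:a\ge L/r_v\}$. The rays of two distinct heavy points $v,w$ are separated by at least $L/2$ along $(v-w)/|v-w|$.

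If there are at least two light directions, apply Lemma 4 to the set $S'$ of light points. Keep one representative $v$ for each distinct pair $\{v,v^*\}$. There are at least $|S'|/2$ pairs, which is the number of light directions.

By (6), $\ell_v+\ell_{v^*}$ has mean at least $\sigma+1$. It is at most $6L$, so it reaches $\sigma$ with $Q$-probability at least $1/(6L)$. There are at most $(3L+1)^2$ pairs of values. Hence some $j,j'$ satisfy
$$j+j'\ge\sigma,\qquad Q(\ell_v=j,\ \ell_{v^*}=j')\ge L^{-4}.$$
Both points are light, so $j,j'<\sigma-6\ln L$, and therefore $j,j'>6\ln L$. Apply Lemma 2 to compact subsets of $B_{v,j}$ and $B_{v^*,j'}$ that retain joint probability at least $L^{-4}/2$. Put
$$\Gamma(s)=G(v\cdot s)\,G'(v^*\cdot s).$$
Its spectrum lies in $A_v$, since $r_v\le R_v$.

Under each Gaussian component of $P$, the conditional standard deviation of $v^*\cdot s$ given $v\cdot s$ is $\sin\theta\ge R_v/\sqrt2\ge\delta_{v^*}$. We may therefore apply the Gaussian bound of Lemma 2 twice. In both families we obtain
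$$|\Gamma|\le1,\qquad Q(|1-\Gamma|\le4\epsilon)\ge L^{-4}/2,\qquad\langle|\Gamma|^2\rangle_P\le CL^{20}e^{-\sigma}\le L^{28}e^{-2t}.$$

The mean of $\Gamma$ under $Q$ could still vanish by cancellation. To prevent this, set
$$T=\frac{2\Gamma}{1+\epsilon-\Gamma}=2\sum_{j\ge1}\Big(\frac{\Gamma}{1+\epsilon}\Big)^j .$$
The rays and sectors above are closed under addition, so $T$ has spectrum in the same set as $\Gamma$. Moreover
$$1+\operatorname{Re}T=\frac{(1+\epsilon)^2-|\Gamma|^2}{|1+\epsilon-\Gamma|^2}$$
is nonnegative everywhere, and is at least $2/(25\epsilon)$ where $|1-\Gamma|\le4\epsilon$. Together with $|T|\le2|\Gamma|/\epsilon$, this gives
$$\langle\operatorname{Re}T\rangle_Q\ge L/25-1\ge1,\qquad\|T\|_\infty\le2L^5,\qquad\langle|T|^2\rangle_P\le4L^{38}e^{-2t}.$$

Let $T_1,\dots,T_M$ be either family. For $i\ne j$, the product $T_i\overline{T_j}$ has spectrum in a half space at distance $L/12$ from the origin. Lemma 3 gives
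$$|\langle T_i\overline{T_j}\rangle_P|\le4L^{10}e^{-L^2/288}\le\frac1{2K}.$$
By Cauchy–Schwarz,
$$M^2\le\Big|\Big\langle f\sum_iT_i\Big\rangle_P\Big|^2\le K\Big\langle\Big|\sum_iT_i\Big|^2\Big\rangle_P\le4MKL^{38}e^{-2t}+\frac{M^2}2 .$$
Thus $M\le8L^{38}Ke^{-2t}$.

Allowing for a single unpaired light direction, at most $1+16L^{38}Ke^{-2t}$ directions were retained. Adding the discarded directions proves (b). In (a), Theorem 2 and $N\ge2$ give $Ke^{-2t}\ge1$, so
$$N\le2+16L^{38}Ke^{-2t}\le L^{40}Ke^{-2t}.\qquad∎$$

### 3.4 A model simple cell

The lattice can also be placed in the stimulus ensemble. This shows that the upper bounds cannot be uniform over ensembles, even for the threshold cell simulated in [1].

**Theorem 4.** *Let $D\ge3$. Let $f(s_1)$ be bounded, not almost everywhere constant, and normalized for standard normal $s_1$. For every $N$ and every $0<t<I_{\rm spike}$, there is an ensemble with positive density, zero mean, identity covariance and standard normal $s_1$ with the following property. The first coordinate direction $e_1$ is the only global maximum of $I$, and together with $N$ directions orthogonal to it, it forms a $t$-separated family.*

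*Proof.* Quantize the values of $f$ to obtain a label $y(s_1)\in\{1,\dots,Y\}$ with $\mathcal I(y)>t+2\epsilon$ for some $\epsilon>0$. Choose $\beta>0$ with $(N+1)\beta<1/(8Y)$. On the torus, consider the points whose first coordinate is within $\beta$ of $\pm y/(4Y)$ and whose second coordinate is within $\beta$ of zero. Let $\Phi^y$ be the indicator of this set, normalized to mean one.

With $\gamma$ the standard Gaussian density and $0<\zeta<1$, define
$$P(s)=\gamma(s)\,\frac{\zeta+(1-\zeta)\,\Phi^{y(s_1)}(\omega s_2,\omega s_3)}{Z_{y(s_1)}} .$$
Here $Z_y$ normalizes the conditional law given $s_1$, so $s_1$ remains standard normal. By Lemma 1, $Z_y\to1$ as $\omega\to\infty$.

For $b=1,\dots,N$, the value of $\omega(s_2+bs_3)$ modulo 1 reveals $y$. The conditional error probability is at most $\zeta/Z_y$ under both $P$ and $Q$. Fix $\zeta$ small. Then for large $\omega$ the direction $v_b$ of $e_2+be_3$ has $I(v_b)>t+\epsilon$.

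Apply Lemma 1, in the coordinates $s_2,s_3$, to the finitely many functions $\gamma(f-1)\mathbf 1_{y(s_1)=y}$. On compact sets avoiding finitely many directions, $Q_v-P_v$ is within any prescribed $L^1$ tolerance of $[\gamma(f-1)]_v$ for large $\omega$. The latter marginal vanishes at each $v_b$ and is continuous in $v$. By (2), we can enclose the $v_b$ in small disjoint caps, not containing $e_1$, on whose boundaries $I\le\epsilon$. This proves the separation.

The density is even in each of $s_2,\dots,s_D$, so all coordinates are centered and uncorrelated. Rescaling $s_2$ and $s_3$ gives identity covariance and preserves the conclusions.

Finally, $I(v)=I_{\rm spike}$ requires $f(s_1)$ to be almost surely a function of $v\cdot s$. The density is positive and $f$ is not constant, so this forces $v=\pm e_1$. ∎

## 4 Remarks

Deep local maxima of the information persist with unlimited data, and no ensemble with a density avoids them for all neurons. Gaussian stimuli attain the smallest possible worst-case depth, $\frac12\ln K$. In the range of Theorem 3 they also attain the smallest worst-case number, up to logarithmic factors. For a noiseless neuron, $\ln\langle f^2\rangle$ is the information per spike. In the worst case, each additional bit per spike then doubles the number of maxima, and each additional bit of depth divides it by four, again up to logarithmic factors.

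For noisy neurons the information per spike cannot replace $\ln K$ in the count. Fix $B>0$ and $M$, and dilute the grid cell to $1-\rho+\rho f$ with $\rho=B/(2\ln m)$. Let $\omega\to\infty$ and then $m\to\infty$. Convexity gives $I_{\rm spike}\le B+o(1)$. The events used in Section 3.1 give $I\ge B/2-o(1)$ in all the chosen directions, and Lemma 1 again supplies the valleys. So any depth below $B/2$ can be shared by arbitrarily many maxima.

These are worst-case statements about the exact objective. The examples use fine structure that coarse histograms would blur, and they do not by themselves bound the running time of an algorithm. Theorem 2 has no error term and applies at physiological values of the information. Theorem 3 is asymptotic, and we have not optimized its logarithmic factor. We leave open whether that factor can be removed, and how many deep maxima can occur in a joint search over several directions.
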